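# Optimal Rates of Differentially Private Minimax Optimization with a Constant Number of Nonconcave Dual Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a smooth finite-sum minimax problem can be solved under Differential Privacy (DP) when the loss is not concave in the dual variable. We show that an absolute constant number of nonconcave dual coordinates already forces the rate of pure DP. With primal dimension $d$ and $n\epsilon\ge d^{13}$, every $(\epsilon,\delta)$-DP algorithm has worst-case stationarity error $\Omega(\frac{d}{n\epsilon})$. This holds even if the loss is quadratic in the dual variable, only the primal model is released, and $\delta$ is a small constant multiple of $\epsilon$. The exponential mechanism matches the bound up to a logarithm. Smooth nonconvex minimization admits error $\tilde O(\frac{d^{2/3}}{n\epsilon})$, so a dual player of constant size makes private optimization polynomially harder. We also give an algorithm with error $\tilde O((\frac{\sqrt{d_1d_2}}{n\epsilon})^{1/5})$ for players of dimensions $d_1,d_2$, with no convexity or concavity. It shows that some polynomial condition on the sample size is necessary in the lower bound.

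## 1 Introduction

Many learning objectives, including those of adversarial networks, AUC maximization and temporal difference learning, are games between a model $x$ and a dual variable $y$. Zhang et al. (2025) studied such games under DP when the loss is nonconvex in $x$ and strongly concave in $y$ (NC-SC). They report an upper bound of $\tilde O((\frac{\sqrt d}{n\epsilon})^{2/3})$ on the stationarity error and a lower bound of $\Omega(\frac{\sqrt d}{n\epsilon})$. Both coincide with known bounds for private minimization, and the players do not interact in their hard finite-sum instance.

This leaves open whether the second player creates a privacy cost of its own. The dual variable in AUC maximization is a scalar, and the loss is quadratic in it. For so small a player, one might expect concavity to matter only for running time, because an inefficient algorithm could search the dual domain at little cost in privacy. We show that this expectation is false. Our results are the following.

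1. **A lower bound with a dual player of constant size.** There is an absolute constant $k_0$ such that $k_0$ nonconcave dual coordinates force error $\Omega(\frac{d_1}{n\epsilon})$ once $n\epsilon\ge d_1^{13}$ (Theorem 3). The bound covers all $(\epsilon,\delta)$-DP algorithms, with no restriction on computation or on access to the records.

2. **The optimal rate.** A pure DP algorithm matches this bound up to a logarithm (Theorem 1). The optimal large-sample rate is therefore $\tilde\Theta(\frac{d}{n\epsilon})$, where $d$ is the dimension of the *larger* player. It exceeds the minimization rate of Lowy et al. (2024) by a factor $d^{1/3}$, up to logarithms.

3. **A polynomial rate below the linear threshold.** Error $\tilde O((\frac{\sqrt{d_1d_2}}{n\epsilon})^{1/5})$ is always attainable (Theorem 2). For a dual player of constant size, the sample size thus grows like $\sqrt d$ at coarse accuracy and like $d$ at inverse-polynomial accuracy.

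These results are information-theoretic, and both algorithms take exponential time. They do not close the gap in the NC-SC case itself.

## 2 Related Work

**DP Minimax Optimization.** Convex-concave problems and monotone variational inequalities have privacy cost of order $\frac{\sqrt d}{n\epsilon}$ (Yang et al., 2022; Boob and Guzmán, 2024; Bassily et al., 2023). After Zhang et al. (2025), Xu et al. (2026) considered second-order stationary points of NC-SC problems. Lowy and Liu (2025) gave bounds for bilevel problems that do not depend on the inner dimension. All of these works assume convexity or a PL-type condition for the inner problem. For nonconvex minimization, Arora et al. (2023) proved the $2/3$ upper bound and the $\Omega(\frac{\sqrt d}{n\epsilon})$ lower bound. Lowy et al. (2024) obtained $\tilde O(\frac{d^{2/3}}{n\epsilon})$ when a minimizer lies in a known ball of constant radius.

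**Nonconvex Minimax Optimization.** Daskalakis et al. (2021) proved computational hardness under coupled constraints. Bernasconi and Castiglioni (2026) proved PPAD-hardness under product constraints, and Bernasconi et al. (2026) proved an exponential query lower bound. In those constructions both players grow in dimension. Query lower bounds also say nothing about an algorithm that reads every loss function in full.

We borrow an essential device from the last two papers: many copies of a hard problem, with graded quadratic penalties on the distance between the players. We also use the tubes of Hirsch et al. (1989) and, following Rubinstein (2016), error-correcting codes. Our doubling chain resembles Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012).

## 3 Preliminaries

### 3.1 Differential Privacy

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'\in\mathcal Z^n$ that differ in one record.

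Throughout, $0<\epsilon\le1$.

**Lemma 1** (standard facts).

(a) For datasets that differ in $g$ records, the inequality holds with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.

(b) (McSherry and Talwar, 2007) Given $M$ scores of sensitivity $\Delta$, an $\epsilon$-DP algorithm selects one whose expected value exceeds the minimum by $O(\Delta(1+\log M)/\epsilon)$.

(c) (Bun and Steinke, 2016) Answer adaptive queries of $l_2$-sensitivities $\Delta_i$ with noise $\mathcal N(0,\sigma_i^2I)$, and let $\rho=\sum_i\Delta_i^2/(2\sigma_i^2)$. The result is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

### 3.2 Minimax Optimization

We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \hat L(x,y;D)=\frac1n\sum_{i=1}^nf(x,y;z_i).$$

**Assumption 1.** $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$ are compact convex subsets of the unit balls. For every $z$, the gradient of $f(\cdot,\cdot;z)$ has norm at most $1$ and is $1$-Lipschitz on $\mathcal X\times\mathcal Y$. We write $d=\max\{d_1,d_2\}$.

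**Definition 2.** The stationarity error is the norm of the gradient mapping,
$$\mathcal R(x,y;D)=\Big\|\big(x-\Pi_{\mathcal X}(x-\nabla_x\hat L),\ y-\Pi_{\mathcal Y}(y+\nabla_y\hat L)\big)\Big\|.$$

Under Assumption 1, $\mathcal R$ is at most $1$, is $3$-Lipschitz in $(x,y)$, and has sensitivity $2/n$. It has a zero by Brouwer's theorem.

If only $x$ is released, we measure $\min_y\mathcal R(x,y;D)$. For unconstrained $x$ and a $\mu$-strongly concave dual, this agrees up to a factor $O(1/\mu)$ with the criterion $\|\nabla\Phi(x)\|$ of Zhang et al. (2025), where $\Phi=\max_y\hat L$.

## 4 A Preliminary Exploration

### 4.1 An Upper Bound via the Exponential Mechanism

**Theorem 1.** Under Assumption 1, there is an $\epsilon$-DP algorithm with
$$\mathbb E\,\mathcal R(x^{\rm priv},y^{\rm priv};D)=O\Big(\frac{d}{n\epsilon}\log\big(2+\frac{n\epsilon}{d}\big)\Big).$$

This is the standard argument on a net. It gives nothing when $n\epsilon\le d$.

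### 4.2 An Upper Bound via Guessing the Dual Trajectory

When one player is small, we can do better. Assume $d_2\le d_1$, exchanging the players if necessary. Let $\mathcal Y_T\subset\mathcal Y$ be a $4^{-T}$-net of size at most $(3\cdot4^T)^{d_2}$, and fix $x_1\in\mathcal X$.

**Algorithm 1 (Guess and Descend).** Repeat the following trial until it accepts.

1. Draw $y_1,\dots,y_T\in\mathcal Y_T$ and $t\in\{1,\dots,T\}$ uniformly and independently.
2. For $i<T$, set $x_{i+1}=\Pi_{\mathcal X}(x_i-\nabla_x\hat L(x_i,y_i)-\xi_i)$, where $\xi_i\sim\mathcal N(0,\sigma^2I)$.
3. Draw $\zeta\sim\mathcal N(0,\sigma^2/T)$. If $\mathcal R(x_t,y_t;D)+\zeta\le a$, accept and return $(x_t,y_t)$.

**Theorem 2.** Under Assumption 1 and for $0<\delta<1$, there are $T,\sigma,a$ for which the output of Algorithm 1 is $(\epsilon,\delta)$-DP and
$$\mathbb E\,\mathcal R(x^{\rm priv},y^{\rm priv};D)=O\bigg(\Big(\frac{\sqrt{d_1d_2\log(2/\delta)}}{n\epsilon}\Big)^{1/5}\bigg).$$

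**Technical Overview.** Suppose that $x$ descends forward in time while $y$ ascends *backward* in time. Then the objective decreases along the trajectory, up to noise. Brouwer's theorem provides such a trajectory for every value of the noise, and a trial guesses it with probability $e^{-O(d_2T^2)}$. We account for conditioning on acceptance as in Liu and Talwar (2019).

## 5 The Optimal Rate via Doubling Chains

At finer accuracy, Theorem 1 cannot be improved by more than a logarithm.

**Theorem 3.** There are absolute constants $c_0,k_0,d_0>0$ with the following property. Let $d_1\ge d_0$, $d_2\ge k_0$, $\delta\le c_0\epsilon$ and $n\epsilon\ge d_1^{13}$. There are sets $\mathcal X,\mathcal Y$, a finite universe $\mathcal Z$ and a loss $f$ satisfying Assumption 1 such that:

1. $f$ is quadratic in $y$ with diagonal Hessian, and all but $k_0$ of the diagonal entries equal $-1/4$.
2. For every $(\epsilon,\delta)$-DP algorithm there is a dataset $D$ with
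$$\mathbb E\min_{y\in\mathcal Y}\mathcal R(x^{\rm priv},y;D)\ge c_0\,\frac{d_1}{n\epsilon}.$$

**Corollary 1.** Suppose that $\min\{d_1,d_2\}\ge k_0$, $d\ge d_0$, $\delta\le c_0\epsilon$ and $n\epsilon\ge d^{13}$. The optimal worst-case value of $\mathbb E\,\mathcal R(x^{\rm priv},y^{\rm priv};D)$ is $\tilde\Theta(\frac d{n\epsilon})$.

This follows from Theorems 1 and 3, after exchanging the players if $d_2>d_1$.

**Main Idea:** The records describe exponentially many long paths, one of which is true. Each record contains the true path and a small random fraction of the others, with some layers erased. Among $\Theta(d_1)$ records, some layer is erased from all of them, and many false paths appear in all of them. The end of the true path is then hidden. The empirical objective can also have stationary points where the sample is atypical, but a private algorithm is unlikely to select those.

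**Construction Layout:** The main task is to build a game with no other stationary points, using only $O(1)$ dual coordinates.

- A *clock* turns the paths into a vector field whose non-gradient part has two coordinates (Lemma 4).
- A *doubling chain* converts a planar variable into an address with $\Theta(d_1)$ bits. It consists of primal variables only, and at equilibrium it exerts almost no radial force on its first variable (Lemma 5).
- A *cell* has eight dual coordinates and uses three chains to address the paths. In a suitable parameter range its two players must stay apart, unless the cell reveals a hidden or atypical location (Lemma 6).
- An average of constantly many cells has a value close to zero but a derivative bounded away from zero. Four such averages drive the clock (Lemma 7).

**Remark 1.** For $n\epsilon\ge d_1^{26}$, the lower bound also holds with $\mathcal X=\mathbb R^{d_1}$. The losses are then $1$-Lipschitz and $1$-smooth, and all minimizers of $\hat L(\cdot,y)$ lie in a fixed ball (Appendix A.4). Without the dual variable this is the setting of Lowy et al. (2024), where the error is $\tilde O(\frac{d^{2/3}}{n\epsilon})$.

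## 6 Conclusions

We determined the large-sample rate of private smooth minimax optimization up to a logarithm. Once both players exceed a constant size, approximate DP offers at most a logarithmic advantage over pure DP. We did not optimize $k_0$ or the exponent $13$. The smallest possible $k_0$, the optimal rate at smaller sample sizes, and the optimal NC-SC rate remain open.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Take an $r$-net of $\mathcal X\times\mathcal Y$ with $r=\min\{1,d/(n\epsilon)\}$ and log-cardinality $O(d\log(2/r))$. It contains a point with $\mathcal R\le3r$. Apply Lemma 1(b) with score $\mathcal R$. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** Let $T\ge3$ and fix any vectors $\xi_i$. There are $y_1,\dots,y_T\in\mathcal Y_T$ and $t$ such that the iterates of step 2 satisfy
$$\mathcal R(x_t,y_t)^2=O\Big(\frac{1+\sum_i\|\xi_i\|^2}{T}\Big).$$

*Proof.* First allow $y_i\in\mathcal Y$, and fix $y_T$. The iterates $x_i$ depend continuously on $(y_1,\dots,y_{T-1})$. Brouwer's theorem therefore gives a sequence with
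$$y_i=\Pi_{\mathcal Y}\big(y_{i+1}+\nabla_y\hat L(x_{i+1},y_{i+1})\big)\qquad(i<T).$$
Smoothness and the projection inequality give
$$\hat L(x_{i+1},y_i)\le\hat L(x_i,y_i)-\tfrac14\|x_{i+1}-x_i\|^2+\|\xi_i\|^2,$$
$$\hat L(x_{i+1},y_{i+1})\le\hat L(x_{i+1},y_i)-\tfrac12\|y_{i+1}-y_i\|^2.$$
The range of $\hat L$ has length at most $3$, so the squared steps sum to $O(1+\sum_i\|\xi_i\|^2)$. For $1<i<T$,
$$\mathcal R(x_i,y_i)\le\|x_{i+1}-x_i\|+\|\xi_i\|+\|y_i-y_{i-1}\|.$$
Averaging over $i$ gives the bound.

Now round each $y_i$ to the net. One step is $2$-Lipschitz in $x_i$ and $1$-Lipschitz in $y_i$, so every $x_i$ moves by at most $2^{-T}$. This changes $\mathcal R$ by $O(2^{-T})$. ∎

Let $\beta=\sqrt{d_1d_2\log(2/\delta)}/(n\epsilon)$. We may assume $\beta\le1$. Set
$$T=\lceil\beta^{-2/5}\rceil+2,\qquad B=\log(4T|\mathcal Y_T|^T)=O(d_2T^2),$$
$$\sigma=\frac{C\sqrt{T(B+\log(3/\delta))}}{n\epsilon},\qquad a=C\big(T^{-1/2}+\sigma\sqrt{d_1}\big),$$
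where $C$ is a large constant.

With probability at least $1/2$ we have $\sum_i\|\xi_i\|^2\le2Td_1\sigma^2$. Independently, $\zeta\le0$ with probability $1/2$. By Lemma 2, the acceptance event $S_0$ has probability at least $e^{-B}$ on every dataset.

*Privacy.* By Lemma 1(c), one trial is $(\epsilon/2,\delta e^{-B}/3)$-DP. Let $\mathbb P,\mathbb P'$ be its laws on neighboring datasets. Then $\mathbb P'(S_0)/\mathbb P(S_0)\le e^{\epsilon/2}+\delta/3$, and
$$\mathbb P(S\mid S_0)\le e^{\epsilon/2}\,\mathbb P'(S\mid S_0)\frac{\mathbb P'(S_0)}{\mathbb P(S_0)}+\frac\delta3\le e^\epsilon\,\mathbb P'(S\mid S_0)+\delta.$$

*Utility.* Jensen's inequality applied to the moment generating function gives $\mathbb E[-\zeta\mid S_0]\le\sigma\sqrt{2B/T}$. The expected error is therefore at most
$$a+\sigma\sqrt{2B/T}=O(T^{-1/2}+T^2\beta)=O(\beta^{1/5}).\qquad∎$$

### A.3 Proof of Theorem 3

Let $b$ be a large integer. Constants in $O(\cdot)$ are absolute, and derivatives are measured in operator norm. We identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and write $\mathbb D_r$ for the closed disc of radius $r$ about $0$.

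Fix a smooth function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$. Put $\chi(c)=1-\phi(100\|c\|^2)$. This bump is positive exactly when $\|c\|<1/10$.

For a compact convex set $Q$ and $p\in Q$, define $\operatorname{gap}(p,g)=\max_{p'\in Q}\langle g,p-p'\rangle$. *Testing against $p'$* means using a particular $p'$ in this maximum. The gap is nonnegative, additive over products and positively homogeneous in $g$. It is $\operatorname{diam}(Q)$-Lipschitz in $g$ and $\|g\|$-Lipschitz in $p$. For a game $F$, let
$$\operatorname{Gap}_F(x,y)=\operatorname{gap}(x,\nabla_xF)+\operatorname{gap}(y,-\nabla_yF).$$
This quantity is unchanged by rescaling coordinates. We use three further facts.

- **(G1)** If $Q$ contains the ball of radius $r$ about $p$, then $\operatorname{gap}(p,g)\ge r\|g\|$.
- **(G2)** On $\mathbb D_r$ we have $\operatorname{gap}(p,g)=\langle g,p\rangle+r|g|$. Hence $\langle g,\mathrm ip\rangle^2\le r^2|g|^2-\langle g,p\rangle^2\le2r|g|\operatorname{gap}(p,g)$.
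- **(G3)** The projection inequality gives $\operatorname{gap}(p,g)\le(\|g\|+\operatorname{diam}Q)\,\|p-\Pi_Q(p-g)\|$. Under Assumption 1, it follows that $\operatorname{Gap}_{\hat L}\le4\mathcal R$.

#### Step 1: Paths and their encoding

Let $N=\lfloor2^b/10^4\rfloor$. For a layer $1\le\ell\le N$ and $0\le i,j<N$, the *route* $(\ell,i,j)$ is the directed lattice path through the following points, each multiplied by $4$:
$$(3\ell-3,i,0),\ (3\ell-3,i,j),\ (3\ell-2,i,j),\ (3\ell-2,j,j),\ (3\ell-1,j,j),\ (3\ell-1,j,0),\ (3\ell,j,0).$$
Its length is divisible by $4$. Its $k$-th unit edge has *phase* $k\bmod4$.

A *system* consists of permutations $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_N$ of $\{0,\dots,N-1\}$. Its path $j$ is the concatenation of the routes $(\ell,\sigma_{\ell-1}(j),\sigma_\ell(j))$. These paths are simple, pairwise disjoint and contained in $[0,12N]^3$. Path $0$ starts at the origin and is called *true*. The others are *false*.

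**Lemma 3.** There is a smooth map $E:\mathbb R^3\to\mathbb R^{O(b)}$, whose values and derivatives of each fixed order are $O(1)$, with the following properties on $[-2^b,2^b]^3$.

(a) If $\|\xi-\xi'\|_\infty\ge1$, then $\|E(\xi)-E(\xi')\|\ge1/5$.

(b) There is a linear operation $W\mapsto\widetilde W$ on smooth functions of $(\xi,\theta)$ such that $\widetilde W(E(\xi),\theta)=W(\xi,\theta)$. If $W$ and its first two derivatives are $O(1)$, the same is true of $\widetilde W$.

*Proof.* For $a\in\mathbb Z^3$ with $\|a\|_\infty\le2^b+1$, choose unit vectors $c_a\in\mathbb R^{O(b)}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property.

Let $\psi$ be smooth and supported in $(-1,1)^3$, with integer translates summing to $1$. Let $\bar\psi:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ on $[-2,2]^3$, and supported in $(-3,3)^3$. The map $E$ has one block for each residue class modulo $6$, namely
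$$\sum_{a\text{ in the class}}\bar\psi(\xi-a)\,(c_a,\ \xi-a).$$
At most one term of a block is nonzero.

Suppose that the first part of the block of $a$ is within $1/5$ of $c_a$. Then the nonzero term is that of $a$, and $\bar\psi(\xi-a)\ge4/5$. So either the block equals $(c_a,\xi-a)$, or its second part has sup norm greater than $8/5$. Applying this to $\xi'$, with $a$ the lattice point nearest to $\xi$, proves (a).

For (b), write $(c',c'')$ for the block of $c$ that belongs to the class of $a$, and set
$$\widetilde W(c,\theta)=\sum_a\chi(c'-c_a)\,\psi(c'')\,W(a+c'',\theta).$$
At any $c$, at most one term per class is nonzero. At $c=E(\xi)$, the observation above shows that the term of $a$ equals $\psi(\xi-a)W(\xi,\theta)$. ∎

#### Step 2: A vector field with a clock

Let $\iota$ be either the identity on $\mathbb R^3$ or $E-E(0)$. The *register* $c$ lies in the target space of $\iota$, and the *clock* is $\theta\in\mathbb D_7$. Write $r=|\theta|$. For a phase $k$, put
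$$s_k=\tfrac2\pi\operatorname{Arg}(\mathrm i^{-k}\theta),\qquad A_k=\phi(r-1)\,[\phi(3s_k+2)-\phi(3s_k-1)].$$
The window $A_k$ is positive exactly when $r>1$ and $|s_k|<2/3$. If $|s_k|\le1/3$, it equals $\phi(r-1)$ and the other windows vanish. If $1/3<s_k<2/3$, then $A_k+A_{k+1}=\phi(r-1)$ and the others vanish.

An edge $e=(a,a')$ of phase $k$ has a moving center and a *well*,
$$\gamma_e=\iota\big(a+\phi(\tfrac{3s_k+1}2)(a'-a)\big),\qquad B_e(c,\theta)=A_k\,\chi(c-\gamma_e).$$
There is also a starting well $B_*=A_*\chi(c)$, where $A_*=1-\phi(r-1)+A_0$.

We say that $(c,\theta)$ *touches* a route if $B_e(c,\theta)>0$ for one of its edges. In a system, edges of equal phase are disjoint. When two windows are positive, all the corresponding centers are images of lattice points. So the centers of edges with positive windows are equal or at least $1/5$ apart, and a point touches at most two edges.

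We need two planar fields. The first is $Z(\theta)=\theta e^{2\pi\mathrm i\phi(r-2)}$. For the second, write $\theta=re^{\mathrm i\vartheta}$ with $0<\vartheta<2\pi$, and let
$$\Lambda=\log r+\mathrm i\vartheta+2\pi\mathrm i\,\phi(r-2)\,\phi(\tfrac32-\tfrac\vartheta\pi).$$
The formulas on the two sides of $(3,\infty)$ give the same branch of the logarithm, so $\Lambda$ is smooth on $\mathbb C\setminus[0,3]$. Let $U$ be the open $\frac12$-neighborhood of $[0,3]$. Choose a smooth $\eta$ that vanishes near $[0,3]$ and equals $1$ outside $U$, and put $Z_*=\exp(\eta\Lambda)$.

The field $Z_*$ is smooth and nowhere zero. Outside $U$, it equals $\theta$ if $r\le2$ or $-2/3<s_0<0$, and it equals $Z$ if $0\le s_0<2/3$.

Give each route of a system a weight in $[0,1]$, and let $w_e$ be the weight of the route containing $e$. Define $B=\sum_ew_eB_e$ and
$$\Psi=(1-\phi(r^2))\sqrt{1+\|c\|^2}-B_*-B,\qquad \Theta=\theta+B_*(Z_*-\theta)+B(Z-\theta).$$
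Both functions are affine in $w$. The fields $\nabla_c\Psi$ and $\Theta$, and their derivatives of each fixed order, are $O(1)$.

We have $\Theta=\theta$ when $r\ge7/2$. Testing against $0$ there and using (G1) elsewhere gives, on any clock domain between $\mathbb D_4$ and $\mathbb D_7$,
$$\operatorname{gap}(\theta,\Theta)\ge|\Theta|/2.\tag{1}$$

Given $\tau>0$, a route is *bad* if it is the last route of the true path, a true route of weight below $1-\tau$, or a false route of weight above $\tau$.

**Lemma 4.** There are absolute constants $\tau,c_1>0$ such that $\|\nabla_c\Psi\|+|\Theta|\ge c_1$ at every point that touches no bad route.

*Proof.* Fix a small $\tau$. Suppose that $\|\nabla_c\Psi\|\le\kappa$, where $\kappa$ is sufficiently small in terms of $\tau$. We show that $\Theta$ is within $O(\tau)$ of $Z_*$, or that $r>1/2$ and $\Theta$ is within $O(\tau)$ of $\theta$ or $Z$. These vectors are bounded away from zero, so the lemma follows.

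If $r\le1/2$, then $B=0$ and $A_*=1$. Also
$$\|\nabla_c\Psi\|\ge(1-\phi(1/4))\,\frac{\|c\|}{\sqrt{1+\|c\|^2}}.$$
So $c$ is small, $B_*\ge1-\tau$, and $\Theta=Z_*+O(\tau)$.

If $1/2<r\le2$ and $\theta\notin U$, then $\Theta=\theta$.

In the remaining case, $r>1/2$ and either $r>2$ or $\theta\in U$. If $r>2$, then $A_*=A_0$. If $\theta\in U$, then $r\le1$ or $|s_0|<1/3$, so $A_*=1$. In both situations the separation of centers extends to the starting well.

If $B_*+B\le\tau$, then $\Theta=\theta+O(\tau)$. Otherwise $B_*+B=A\chi(\cdot-\gamma)$ near $c$, for one center $\gamma$, with $\tau<A\le1$ and $\chi(c-\gamma)>\tau$. Put $t=100\|c-\gamma\|^2$. The first term of $\Psi$ is nonzero only if $r<1$, in which case $\gamma=0$. Hence
$$\kappa\ge\langle\nabla_c\Psi,c-\gamma\rangle\ge2\tau\,t\,\phi'(t).$$
The right side is bounded below when $\phi(t)\in[\tau,1-\tau]$. So $\chi(c-\gamma)\ge1-\tau$. There are three possibilities.

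- *$B=0$.* If $A_*=1$, then $\Theta=Z_*+O(\tau)$. Otherwise $\theta\notin U$ and $1/3<|s_0|<2/3$. If $s_0$ were positive, the first true edge would be touched, and its weight would make $B$ positive. So $s_0<0$ and $\Theta=\theta$.
- *$B>0$ and $r\le2$.* Then $|s_0|<1/3$, so $B_*=0$. As $Z=\theta$, we get $\Theta=\theta$.
- *$B>0$ and $r>2$.* The touched edges lie on one path. It is the true path, because $A>\tau$ and no bad route is touched. Its last route is not touched, so the windows of the wells centered at $\gamma$ sum to $1$. Hence $A\ge1-\tau$. If the starting well is among these wells, then $1/3<s_0<2/3$ and $Z_*=Z$. In either case $\Theta=Z+O(\tau)$. ∎

From now on $\tau$ is fixed.

#### Step 3: Doubling chains

Put $\nu=1/(4b)$ and $K=b^{10}$. Fix a smooth $g_0$ that equals $0$ on $[0,1]$, equals $2$ on $[4,\infty)$, and has $0\le g_0'\le1$. For $i\ge1$, let
$$g_i(r)=\int_0^r\phi(s/\nu-1)\,\phi(3-s)\,ds.$$
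Every $g_i$ vanishes on $[0,\nu]$, is at most $3$, and is constant on $[4,\infty)$. Moreover $0\le g_i'\le1$ and $g_i''=O(b)$. Nonnegativity of $g_i$ then gives $g_i'=O(\sqrt{bg_i})$.

A *chain* is a vector $v=(v_0,\dots,v_b)\in\mathbb D_9\times\mathbb D_6^{\,b}$. Define
$$S_i(re^{\mathrm i\vartheta})=g_i(r)e^{2\mathrm i\vartheta},\qquad e_i=v_{i+1}-S_i(v_i),\qquad P(v)=\frac K2\sum_{i<b}|e_i|^2.$$
Write $G_i=\nabla_{v_i}P$ and $\hat v_i=v_i/|v_i|$, taking any unit vector when $v_i=0$.

**Lemma 5.** Suppose that $|G_i|=O(b)$ for all $i$. Then $|e_i|=O(b^{-8})$ for all $i$, and
$$|\langle G_0,\hat v_0\rangle|\le\sum_{i\ge1}|\langle G_i,\hat v_i\rangle|+O(b^{-1/2}).$$

*Proof.* Let $|G_i|\le\Gamma$, where $1\le\Gamma=O(b)$. Put $t_i=Ke_i$ and $t_{-1}=t_b=0$. Then $G_i=t_{i-1}-DS_i(v_i)^\top t_i$, with the second term absent for $i=b$.

*Angular components.* Let $m_i=\langle t_i,\mathrm iv_{i+1}\rangle$ and $m_{-1}=0$. Since $t_i$ is parallel to $e_i$, we also have $m_i=\langle t_i,\mathrm iS_i(v_i)\rangle$. Rotating $v_i$ gives $\langle G_i,\mathrm iv_i\rangle=m_{i-1}-2m_i$ for $i<b$. Forward induction yields $|m_i|\le9\Gamma$.

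*Radial components.* Let $\rho_i=\langle t_{i-1},\hat v_i\rangle$. Then
$$\langle G_i,\hat v_i\rangle=\rho_i-g_i'(|v_i|)\langle t_i,\hat v_i^2\rangle.\tag{2}$$
We show by backward induction that $|t_i|\le M:=9\Gamma/\nu+2b\Gamma=O(b^2)$.

Suppose this holds for all indices $j\ge i$. For $i\le j<b$, we have $g_j(|v_j|)\,|\hat v_j^2-\hat v_{j+1}|\le2|e_j|$ and $|\hat v_j^2-\hat v_{j+1}|\le2$. Therefore
$$g_j'(|v_j|)\,\big|\langle t_j,\hat v_j^2-\hat v_{j+1}\rangle\big|=O\big(M\sqrt{bM/K}\big)=O(b^{-3/2}).$$
As $0\le g_j'\le1$, the last term of (2) at index $j$ has absolute value at most $|\rho_{j+1}|+O(b^{-3/2})$. Summing gives, for $i\ge1$,
$$|\rho_i|\le\sum_{j\ge i}|\langle G_j,\hat v_j\rangle|+O(b^{-1/2})\le2b\Gamma.\tag{3}$$
If $|v_i|\le\nu$, then $t_{i-1}=G_i$. Otherwise $|t_{i-1}|\le|\rho_i|+|m_{i-1}|/\nu\le M$. This completes the induction and gives $|e_i|\le M/K$.

Finally, use (2) at $i=0$, where $\rho_0=0$, together with (3) at $i=1$. ∎

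We now read an address from a chain. Let $\mathcal O$ be the open set on which $|v_0-5|<1$ and all $|e_i|<\nu$. Since $g_i(r)\ge\min\{r,2\}-2\nu$ for $i\ge1$, all $|v_i|$ and $|S_i(v_i)|$ are at least $1$ on $\mathcal O$. Define
$$\vartheta_0=\operatorname{Arg}v_0,\qquad\vartheta_{i+1}=2\vartheta_i+\operatorname{Arg}\big(v_{i+1}/S_i(v_i)\big),\qquad\xi(v)=\vartheta_b.$$
Then
$$|2^{-b}\xi(v)-\operatorname{Arg}v_0|\le2\nu.\tag{4}$$
The function $\xi$ is continuous and congruent to $\arg v_b$ modulo $2\pi$. Locally, it therefore depends only on the angle of $v_b$.

For three chains $\mathbf v=(v^1,v^2,v^3)\in\mathcal O^3$, put $\xi=(\xi(v^1),\xi(v^2),\xi(v^3))$. Let $\|e\|^2$ be the sum of all their squared residuals, and define
$$\mathcal E(\mathbf v)=\big[1-\phi(4\|e\|^2/\nu^2-1)\big]\ \prod_{j=1}^3\big[1-\phi(8|v_0^j-5|-6)\big]\ E(\xi).$$
Extend $\mathcal E$ by zero. It is smooth, with values $O(1)$, first derivatives $O(b)$ and second derivatives $O(b^2)$.

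#### Step 4: Cells

Take $\iota=\mathrm{id}$ in Step 2. Define $W=(W_0,W_1,W_2,W_3)$ by $W_0=\Theta$ and
$$W_j(\xi,\theta)=\partial_{\xi_j}\Psi+\phi(\xi_j-13N)-\phi(-\xi_j-13N)\qquad(j=1,2,3).$$
Where an added term is nonzero there are no wells, so $\partial_{\xi_j}\Psi$ is a nonnegative multiple of $\xi_j$. Thus $|W_j|\ge|\partial_{\xi_j}\Psi|$ everywhere. If $|\xi_j|\ge2^b/100$, then $W_j$ has the sign of $\xi_j$ and $|W_j|\ge1$.

A *cell* has a dual variable $y\in\mathbb D_7^4$. Its primal variables are $p=(p_0,\dots,p_3)\in\mathbb D_7^4$, three chains $\mathbf v$, and a vector $c$ in a ball of radius $O(1)$ that contains the range of $\mathcal E$.

Let $\beta(p)=\prod_{j=1}^3[1-\phi(4|p_j-5|-1)]$. Define $V(p,c)\in\mathbb C^4$ by
$$V_0=(1-\beta)p_0+\beta\,\widetilde W_0(c,p_0),$$
$$V_j=\operatorname{Re}(p_j-5)+\mathrm i\big[(1-\beta)\operatorname{Im}p_j+\beta\,\widetilde W_j(c,p_0)\big]\qquad(j=1,2,3).$$
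For $\lambda\in\mathbb R$, with $u=p-y$ and $\Delta_j=p_j-v_0^j$, put
$$H_\lambda=\langle V,u\rangle+\frac\lambda2\|u\|^2+\frac12\sum_{j=1}^3|\Delta_j|^2+\frac12\|c-\mathcal E(\mathbf v)\|^2.$$
The cell *touches* a route if $\mathbf v\in\mathcal O^3$ and $(\xi,p_0)$ touches it.

**Lemma 6.** There are absolute constants $C_2,c_2>0$ with the following property. For every $L\ge1$ and $\omega_0>0$ there are $\alpha>0$ and $b_0$ such that, if $b\ge b_0$, $|\lambda|\le8L$ and $\omega\in[\omega_0,1]$, every point with gap at most $\alpha$ for the game $\omega H_\lambda+\sum_jP(v^j)$ satisfies:

(a) $\|u\|\le C_2/(1+|\lambda|)$ and $|H_\lambda|\le C_2/(1+|\lambda|)$.

(b) If $|\lambda|\le1$ and the cell touches no bad route, then $\|u\|\ge c_2$.

*Proof.* Here $o(1)$ refers to $\alpha\to0$ and $b\to\infty$, with $L$ and $\omega_0$ fixed. Call a quantity *small* if it is $O(\|u\|)+o(1)$. Put $Y=-\nabla_yH_\lambda=V+\lambda u$. Then
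$$\nabla_pH_\lambda=Y+(0,\Delta_1,\Delta_2,\Delta_3)+O(\|u\|).\tag{5}$$

If $\lambda\ge0$, test $p$ against $y$. If $\lambda<0$, test $y$ against $p$. In both cases $|\lambda|\|u\|^2\le O(\|u\|)+o(1)$. It follows that $|\lambda|\|u\|=O(1)$ and $Y=O(1)$. This proves the first half of (a).

Next, $\nabla_cH_\lambda=c-\mathcal E+O(\|u\|)$. Testing $c$ against $\mathcal E$ shows that $c-\mathcal E$ is small.

We claim that each $\Delta_j$ is small. Fix $j$ and write $v=v^j$. The gradient of $H_\lambda$ in each chain variable is $O(b)$. If $i\ge1$ and $|v_i|\ge5$, testing against $0$ gives a gap of at least $10K-O(b)$. If $|v_0|\ge8$, the same test gives at least $8\omega_0$. Both are impossible.

So every chain variable is at distance at least $1$ from its boundary. By (G1), the norms of the gradients of the whole game in these variables sum to at most $\alpha$. In particular $|G_i|=O(b)$, and Lemma 5 applies to all three chains.

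The residual cutoff in $\mathcal E$ therefore equals $1$ near our point. Locally, $\mathcal E$ depends on $v$ only through the cutoff in $v_0$ and the angle of $v_b$. Consequently
$$\sum_{i\ge1}|\langle G_i,\hat v_i\rangle|\le\alpha,\qquad G_0=\omega\big(\Delta_j+O(\|c-\mathcal E\|)\big)+O(\alpha).$$
By Lemma 5, $\langle\Delta_j,\hat v_0\rangle$ is small.

If $|v_0|\le1$, then $G_0=0$, and $\Delta_j$ is small. If $|v_0|>1$, apply (G2) to $p_j$ and $y_j$ to get
$$\langle\nabla_{p_j}H_\lambda,\mathrm ip_j\rangle=o(1),\qquad\langle Y_j,\mathrm iy_j\rangle=o(1).$$
Subtracting and using (5), we find that $\langle\Delta_j,\mathrm ip_j\rangle=\langle\Delta_j,\mathrm iv_0\rangle$ is small. Both components of $\Delta_j$ are now controlled, which proves the claim. Substituting into $H_\lambda$ completes (a).

For (b), note that $\operatorname{gap}(p,V)\le\operatorname{gap}(y,Y)+O(\|u\|)$ is small. Suppose that $\|u\|$ is below a sufficiently small absolute constant. We obtain a contradiction by bounding $\operatorname{gap}(p,V)$ from below.

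If $\beta=0$, some $|p_j-5|$ is at least $1/2$. Testing $p_j$ against $5$ gives a gap of at least $1/4$.

If $\beta>0$, then $|p_j-5|<1/2$ and $|v_0^j-5|\le3/4$ for $j=1,2,3$. Hence $\mathcal E=E(\xi)$, and $\widetilde W(c,p_0)-W(\xi,p_0)$ is small. By (G1), the gap in $p_j$ is at least $|V_j|$.

- If $\beta<1$, some $|p_j-5|$ exceeds $1/4$. Then $|\operatorname{Re}(p_j-5)|\ge1/8$ or $|\operatorname{Im}p_j|\ge1/5$. In the second case, (4) shows that $\xi_j$ has the sign of $\operatorname{Im}p_j$ and that $|\xi_j|\ge2^b/100$. So $W_j$ has this sign too, and $|W_j|\ge1$. In both cases $|V_j|\ge1/8$.
- If $\beta=1$, then (1) and Lemma 4 bound the gap below by $c_1/2$ minus a small quantity. ∎

#### Step 5: The game

Now take $\iota=E-E(0)$ in Step 2. Introduce three more primal variables:

- a register $c$ in the ball of radius $\sup\|\iota\|+2$ about $0$;
- a clock $\theta=(\theta_1,\theta_2)\in[-4,4]^2$;
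- a vector $q=(q_1,q_2)$ in a disc of radius $O(1)$ that contains all values of $\Theta$.

Within distance $1$ of the register's boundary, $\nabla_c\Psi$ is a nonnegative multiple of $c$. Testing against $0$ there and using (G1) elsewhere gives
$$\operatorname{gap}(c,\nabla_c\Psi)\ge\|\nabla_c\Psi\|.\tag{6}$$

Let $\mu>0$ be small and let $L$ be a large integer. Put $h(t)=\frac12(t+\sqrt{t^2+\mu^2})$. Then $h>0$, $|h'|\le1$ and $h(t)=\max\{t,0\}+O(\mu)$.

Take a separate cell for each $(j,s,k)\in\{1,2\}\times\{\pm1\}\times\{-4L,\dots,4L\}$, and define
$$R^{j,s}=\frac1L\sum_kH^{j,s,k}_{sL\theta_j-k},$$
$$F_w=\mu\Psi(c,\theta)+\mu^2\big(\tfrac12|q|^2-\langle q,\Theta(c,\theta)\rangle\big)+\sum_{j,s}h(sq_j)R^{j,s}+\sum_{\text{all chains }v}P(v).$$
The game $F_w$ is affine in the weights $w$. Its dual dimension is $k_0=32(8L+1)$.

Let $\mathcal T(x)$ be the set of routes of the system touched by $(c,\theta)$ or by a cell. This set depends only on the primal point and the system. Its size is at most $L'=2+8(8L+1)$.

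**Lemma 7.** There are absolute constants $\mu,L,\alpha$ such that, for all large $b$, $\operatorname{Gap}_{F_w}(x,y)\le\alpha$ implies that $\mathcal T(x)$ contains a bad route.

*Proof.* Given $\mu$, choose $L$ so large that $(\log L)/L\le\mu^4$ and $h(\pm q_j)\le L$ on the domain. Let $\omega_0$ be the minimum of $h(\pm q_j)/L$. Choose $\alpha\le\mu^4$ and $b_0$ by Lemma 6.

Suppose that the gap is at most $\alpha$ and that no bad route is touched. For each $(j,s)$, some $k$ satisfies $|sL\theta_j-k|\le1$. Summing the bounds of Lemma 6 over $k$ gives
$$|R^{j,s}|=O\Big(\frac{\log L}L\Big)=O(\mu^4),\qquad\frac{c_2^2}2\le\kappa^{j,s}:=\frac12\sum_k\|u^{j,s,k}\|^2=O(1).$$
The constants here and below do not depend on $\mu$ or $L$. The gradients in the three new variables are
$$\nabla_qF_w=\mu^2(q-\Theta)+O(\mu^4),\qquad\nabla_cF_w=\mu\nabla_c\Psi+O(\mu^2),$$
$$\partial_{\theta_j}F_w=\sum_ss\,h(sq_j)\,\kappa^{j,s}+O(\mu)=\kappa^{j,\operatorname{sign}q_j}\,q_j+O(\mu),$$
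where either sign may be used if $q_j=0$.

Testing $q$ against $\Theta$ gives $|q-\Theta|=O(\mu)$. The second formula and (6) give $\|\nabla_c\Psi\|=O(\mu)$. The third gives $\operatorname{gap}(\theta,q)=O(\mu)$, because the clock domain is a product of intervals. By (1), $|\Theta|=O(\mu)$. For a small absolute $\mu$, this contradicts Lemma 4. ∎

Fix these constants. Then $k_0$ and $L'$ are absolute, and the primal dimension is at most $C_3b$ for an absolute $C_3\ge1$.

#### Step 6: The data

A record is a subset of the routes of some system. Put $\gamma=\tau/(36L')$ and
$$n_0=\Big\lfloor\frac{\log N}{2\log(1/\gamma)}\Big\rfloor=\Theta(b),\qquad g=\lceil1/\epsilon\rceil.$$
Draw $\sigma_1,\dots,\sigma_N$ uniformly and independently. Then draw $n_0$ records independently as follows:

1. Keep the true path, and keep each false path independently with probability $\gamma$.
2. Erase each layer, across all paths, independently with probability $\gamma$.

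The dataset $D$ consists of $g$ copies of each of these records, padded with empty records to size $n$. The weight of a route is the fraction of the $n_0$ records that contain it.

**Lemma 8.** Let $b$ be large and $\delta\le\gamma\epsilon/(2e^2)$. For any $(\epsilon,\delta)$-DP algorithm, $\mathcal T(x^{\rm priv})$ contains a bad route with probability at most $1/2$.

*Proof.* We first treat atypical weights, using the fact that privacy implies generalization (Dwork et al., 2015). Condition on the system. Say that a record *errs* on a route if it omits a true route or contains a false one. For a fixed route, this has probability at most $\gamma$.

Replace the $g$ copies of one record by empty records. The output is then independent of that record, which errs somewhere on $\mathcal T(x^{\rm priv})$ with probability at most $L'\gamma$. By Lemma 1(a), the probability in the original experiment is at most $e^2L'\gamma+\gamma\le9L'\gamma$.

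If a touched route is bad because of its weight, more than a $\tau$ fraction of the $n_0$ records err on $\mathcal T(x^{\rm priv})$. By Markov's inequality, this has probability at most $9L'\gamma/\tau=1/4$.

It remains to treat the last true route. Since $\gamma^{n_0}\ge N^{-1/2}$, the following two events hold with probability tending to $1$ as $b\to\infty$:

- some layer $\ell^*<N$ is erased from every record;
- the set $J$ of paths kept by every record, which contains $0$, has size at least $\sqrt N/2$.

Condition on keeping and erasing decisions with these properties. They are independent of the system. For $j\in J$, replace $\sigma_\ell$ by $\sigma_\ell\circ(0\ j)$ for all $\ell\ge\ell^*$. This preserves the law of the system, every record, and the set of routes in layer $N$. It exchanges the last routes of paths $0$ and $j$.

The last routes of all paths in $J$ are therefore equally likely to be touched. At most $L'$ of them are touched, so the true one is touched with probability at most $2L'/\sqrt N$. ∎

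**Main proof of Theorem 3.** Put $b=\lfloor d_1/C_3\rfloor$ and $\varrho=gn_0/n$. Then $\varrho=\Theta(\frac{d_1}{n\epsilon})$. Since $n\epsilon\ge d_1^{13}$, we also have $\varrho=O(b^{-12})$, so $gn_0\le n$ for large $d_0$.

Divide the chain variables by a constant multiple of $\sqrt b$, and all other variables by a constant, so that both domains lie in balls of radius $1/2$. This leaves the gap unchanged. Fix the unused primal coordinates at $0$. Let the remaining dual coordinates $y'$ range over a ball of radius $1/2$.

Identify a record $z$ with its vector of $0/1$ weights. The difference $F_z-F_0$ does not involve the chain variables, and its first two derivatives are $O(1)$. Before rescaling, $P$ has gradient $O(K\sqrt b)$ and Hessian $O(Kb)$. After rescaling, the first two derivatives of $F_0$ are therefore $O(b^{12})$. For a small absolute $c_4>0$, the loss
$$f(\,\cdot\,;z)=c_4\big(\varrho F_0+F_z-F_0\big)-\tfrac18\|y'\|^2$$
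satisfies Assumption 1 and has the form claimed in part 1.

On the dataset of Step 6, affinity in the weights gives
$$\hat L=c_4\varrho F_w-\tfrac18\|y'\|^2.$$
By Lemmas 7 and 8, with probability at least $1/2$ we have $\operatorname{Gap}_{\hat L}(x^{\rm priv},y)\ge c_4\varrho\alpha$ for all $y$ simultaneously. By (G3),
$$\mathbb E\min_y\mathcal R(x^{\rm priv},y;D)\ge\frac{c_4\alpha\varrho}8=\Omega\Big(\frac{d_1}{n\epsilon}\Big).$$
The expectation includes the draw of $D$, so some fixed dataset satisfies the same bound. ∎

### A.4 Proof of Remark 1

The formulas above are smooth on the whole space and satisfy the same derivative bounds on $\|x\|\le3$. Multiply the first term of $f$ by a smooth cutoff that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$, decreasing $c_4$ if necessary. Add the convex penalty
$$\tfrac14\Big(\sqrt{1+\operatorname{dist}(x,\mathcal X)^2}-1\Big).$$
The new losses are $1$-Lipschitz and $1$-smooth, and all minimizers in $x$ have norm at most $3$.

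On the hard datasets, the first two derivatives of the cut-off term are $O(\varrho b^{12})$. Suppose that the new stationarity error at $(x,y)$ is $\mathcal R'\le\varrho$. Then $\operatorname{dist}(x,\mathcal X)=O(\varrho b^{12})$. The gradient of the penalty is an outward normal to $\mathcal X$ at $\Pi_{\mathcal X}x$, so
$$\operatorname{Gap}_{\hat L}(\Pi_{\mathcal X}x,y)=O(\mathcal R')+O(\varrho^2b^{24}).$$
If $n\epsilon\ge d_1^{26}$, the last term is $O(\varrho/b)$. Projection preserves privacy, so the proof of Theorem 3 gives $\min_y\mathcal R'=\Omega(\varrho)$ with probability at least $1/2$. ∎
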